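# When Is the Primal-dual Active Set Strategy an Outer Method? An Exact Threshold and an Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual active set strategy for distributed control of the Poisson equation with a one-sided control bound, on a smooth or convex bounded domain $\Omega$ of dimension at most three. We show that its cost increases, and its first feasible iterate is optimal, for all data if and only if the control weight $\alpha$ is at least the positivity threshold $\alpha_\Omega$ of the hinged plate operator $\alpha\Delta^2+I$. For $\alpha\ge\alpha_\Omega$, any $n$ steps following the first iterate reduce the energy error at least by the factor $(2\sinh\frac{D}{2n})^n$, where $D=\log\det(I+\alpha^{-1}\Delta^{-2})$. The constant $D$ is optimal. For $\alpha<\alpha_\Omega$, the variant of Bergounioux, Ito and Kunisch that enforces ascent misses the solution for an open set of targets. Geometric bounds for $\alpha_\Omega$ are given.

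**Keywords:** Active set, Primal-dual method, Positivity preserving operator, Fredholm determinant, Optimal control.

**AMS subject classification.** 49M15, 49M29, 35B50

## 1. Introduction and formulation of the problem

Bergounioux, Ito and Kunisch [BIK] report that their active set strategy behaves like an outer method: the cost rises, and the iterates are infeasible until the last one. They build this behavior into a Modified Algorithm, which has one exit at a non-optimal point (their Step 5b). None of their tests reached that exit. We ask for which control weights these observations are theorems, and how fast the method then is. Both questions have exact answers.

Earlier work is mainly concerned with whether the iteration converges. The merit function argument of [BIK] needs $\alpha\ge2\|\Delta^{-1}\|^2$. Other sufficient conditions are given in [KuR, IK], and the finite dimensional result [ABH, Theorem 4.3] gives a linear rate under the analogue of $\alpha>\|\Delta^{-1}\|^2$. Local superlinear convergence, without a rate, is proved in [HIK]. The higher orders in [U] need a quantitative strict complementarity condition. See [W] for a globalization by line search, and [PH] for global estimates for obstacle type problems.

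Our argument for monotonicity (Theorem 3.1) is the M-matrix argument of [HIK], applied to the inverse of the Hessian. The new points are its converse, the failure of the Modified Algorithm, and the exact worst-case rate. Sharing a log-determinant among the steps of an iteration is an idea known for conjugate gradients [Ka] and quasi-Newton methods [RN]. The threshold itself appears in a question of McKenna and Walter on plates, studied by Kawohl and Sweers [KaS].

Section 2 states the two algorithms. Section 3 determines the rate for $\alpha\ge\alpha_\Omega$. Section 4 shows that the outer behavior is lost for every $\alpha<\alpha_\Omega$. Section 5 estimates $\alpha_\Omega$ and treats examples.

Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded connected open set which is smooth or convex. Given $\alpha>0$ and the *data* $z_d,u_d\in L^2(\Omega)$, $b\in L^\infty(\Omega)$, we consider

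$$\min\ J=\tfrac12\|y-z_d\|^2+\tfrac\alpha2\|u-u_d\|^2,\qquad -\Delta y=u,\quad y\in H_0^1(\Omega),\quad u\le b.\tag{$\mathcal P$}$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and sets are identified up to null sets. The solution $(y^*,u^*)$, with cost $J^*$, is characterized by $u^*=\min(b,u_d+p^*/\alpha)$, where $-\Delta p^*=z_d-y^*$ and $p^*\in H_0^1(\Omega)$.

Throughout, $\Delta^2$ is the square of the Dirichlet Laplacian. An operator is *positivity preserving* if it maps nonnegative functions to nonnegative functions. We set

$$\alpha_\Omega=\inf\{\alpha>0\mid(\alpha\Delta^2+I)^{-1}\text{ is positivity preserving}\},\qquad D=\log\det(I+\alpha^{-1}\Delta^{-2}).$$

The operator $\Delta^{-2}$ is of trace class because $N\le3$, so $D<\infty$. Theorem 5.1 shows that $0<\alpha_\Omega<\infty$.

## 2. Presentation of the algorithms

For a measurable set $A\subset\Omega$, let $(y_A,u_A)$ minimize $J$ subject to the state equation and $u=b$ on $A$. Denote its cost by $J_A$ and its adjoint state by $p_A$. Put

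$$w_A=u_d-b+p_A/\alpha,\qquad K=\alpha^{-1}\Delta^{-2},\qquad q=u_d-b-\alpha^{-1}\Delta^{-1}z_d-Kb.$$

With $v=u-b$, the cost is

$$J=\tfrac\alpha2(v+Kv,v)-\alpha(q,v)+\text{const}.\tag{2.1}$$

The multiplier $\lambda_A$ is minus the gradient of (2.1) at $u_A$, and

$$w_A+K\chi_{A^c}w_A=q,\qquad u_A=b+\chi_{A^c}w_A,\qquad\lambda_A=\alpha\chi_Aw_A.\tag{2.2}$$

The first equation is uniquely solvable, since for every characteristic function $\chi$

$$(I+K\chi)^{-1}=I-K\chi(I+\chi K\chi)^{-1}\chi.\tag{2.3}$$

For any $c>0$, the update of [BIK] is
$$\Phi(A):=\{u_A+\lambda_A/c>b\}=\{w_A>0\}.$$

The function $w^*=u_d-b+p^*/\alpha$ is the only solution of $w+K\min(w,0)=q$. It equals $w_{A^*}$, where $A^*=\{w^*>0\}$. The control $u_A$ is optimal if and only if it is feasible and $w_A\ge0$ on $A$. In particular it is optimal if $\Phi(A)=A$.

**Algorithm**

1. Choose $A_0$ and set $n=0$.
2. Set $A_{n+1}=\Phi(A_n)$. If $A_{n+1}=A_n$, STOP.
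3. Otherwise increase $n$ by one and go to 2.

We write $w_n,u_n,y_n,J_n$ for the quantities attached to $A_n$, and continue these sequences as constants after a stop. The two initializations of [BIK] correspond to $A_0=\Omega$ and $A_0=\emptyset$. We call them *standard*.

**Modified Algorithm**

1. Choose $A_0$, and set $A_1=\Phi(A_0)$, $n=1$.
2. Set $B=\Phi(A_n)$.
3. If $\Phi(B)=B$, STOP with $u_B$ (*regular stop*).
4. If $J_B>J_n$, set $A_{n+1}=B$, increase $n$ by one and go to 2.
5. If $u_n\le b$, STOP (*premature stop*). Otherwise set $B=A_n\cup\{u_n>b\}$ and go to 3.

Step 5 is Step 5b of [BIK]. We accept the first iterate without a test, because no cost $J_A$ exceeds that of the initial control $u_0=b$. A set built in Step 5 passes the test of Step 4, by strict convexity. At a premature stop $u_n$ is not optimal, since otherwise $B=A^*$ in Step 2 and the stop would have been regular.

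The analysis uses the operators
$$R_A=(I+K\chi_{A^c})^{-1}K=(\alpha\Delta^2+\chi_{A^c})^{-1}.$$
The kernel $R_A(x,y)$ is the reproducing kernel of $H^2(\Omega)\cap H_0^1(\Omega)$ for the norm $(\alpha\|\Delta v\|^2+\|\chi_{A^c}v\|^2)^{1/2}$. This space embeds in $C^{0,1/2}(\bar\Omega)$. Hence the kernels are symmetric, positive semidefinite and equicontinuous, and there is a constant $M$ such that for all $A$ and all $x,y\in\Omega$

$$|R_A(x,y)|\le M,\qquad R_A(x,x)\ge R_\emptyset(x,x)>0.\tag{2.4}$$

LEMMA 2.1. *For all sets $A,B$ we have $R_B-R_A=R_B(\chi_B-\chi_A)R_A$ and*

$$w_B-w_A=R_B\big((\chi_B-\chi_A)w_A\big),\tag{2.5}$$

$$J_B-J_A=\frac\alpha2\int_\Omega(\chi_B-\chi_A)\,w_Aw_B\,dx.\tag{2.6}$$

*Proof* - The first statement is the resolvent identity. Subtracting the equations (2.2) gives $(I+K\chi_{B^c})(w_B-w_A)=K(\chi_B-\chi_A)w_A$, which is (2.5). As $J$ is quadratic, $J_B-J_A=-\frac12(\lambda_A+\lambda_B,u_B-u_A)$. Inserting (2.2) gives (2.6). ■

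LEMMA 2.2. *The operator $R_\emptyset$ is positivity preserving if and only if $\alpha\ge\alpha_\Omega$. In that case so is every $R_A$.*

*Proof* - Suppose $R_\emptyset$ is positivity preserving. Since $\|R_\emptyset\|<1$, for $0<\theta<1$ we have
$$R_A=\sum_{k\ge0}R_\emptyset(\chi_AR_\emptyset)^k,\qquad(\theta^{-1}\alpha\Delta^2+I)^{-1}=\theta\sum_{k\ge0}(1-\theta)^kR_\emptyset^{k+1}.$$
So the property passes to $R_A$ and to all larger weights. It also passes to limits in $\alpha>0$. ■

We measure the size of an inactive set by
$$d(A)=\log\det C_A,\qquad C_A=I+K^{1/2}\chi_{A^c}K^{1/2}.$$
Thus $d(\emptyset)=D$ and $d(\Omega)=0$.

LEMMA 2.3. *Let $A\subset B$, $T=B\setminus A$ and $\delta=d(A)-d(B)$. Then*
$$0\le\delta\le\int_TR_B(x,x)\,dx\le M|T|,$$
*and $\delta>0$ if $|T|>0$. If $f$ vanishes outside $T$, then*

$$(f,R_Bf)\le(e^\delta-1)\|f\|^2,\qquad(f,R_Af)\le(1-e^{-\delta})\|f\|^2.\tag{2.7}$$

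*Proof* - We have $R_B=K^{1/2}C_B^{-1}K^{1/2}$ and $C_A=C_B+XX^*$ with $X=K^{1/2}\chi_T$. Hence $e^\delta=\det(I+P)$, where $P=X^*C_B^{-1}X=\chi_TR_B\chi_T$ is positive semidefinite with trace $\int_TR_B(x,x)\,dx$. This gives the statements on $\delta$, and $\|P\|\le e^\delta-1$. By Lemma 2.1, $\chi_TR_A\chi_T=P(I+P)^{-1}$, which gives the last inequality. ■

## 3. Convergence analysis

In this section $\alpha\ge\alpha_\Omega$. We put
$$e_n^2=\|y_n-y^*\|^2+\alpha\|u_n-u^*\|^2,\qquad r_n=(u_n-b)^+.$$

### 3.1. The upper bound

THEOREM 3.1. *Let $\alpha\ge\alpha_\Omega$. For all data and every $A_0$, the Algorithm satisfies*
$$A_1\subset A_2\subset\dots\subset A^*,\qquad J_1\le J_2\le\dots\le J^*.$$
*For $n\ge1$, either $u_n$ is feasible and the Algorithm stops at the solution, or $J_{n+1}>J_n$. The Modified Algorithm generates the same iterates.*

*Proof* - The functions $(\chi_{A_{n+1}}-\chi_{A_n})w_n$ and $(\chi_{A^*}-\chi_{A_n})w^*$ are nonnegative. By (2.5) and Lemma 2.2, $w_n\le w_{n+1}$ and $w_n\le w^*$ for $n\ge0$. This gives the inclusions.

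Let $n\ge1$. Then $u^*=b$ on $A_n$, so $J_n\le J^*$. Moreover $A_{n+1}\setminus A_n=\{u_n>b\}$. If this set is null, the Algorithm stops. If not, (2.6) gives $J_{n+1}>J_n$. In particular Step 5 of the Modified Algorithm is never reached. ■

The control $u^*$ lies in the affine space over which $u_k$ minimizes $J$, so $e_k^2=2(J^*-J_k)$ for $k\ge1$. On $A^*\setminus A_k$ we have $w_k\le r_k$ and $w^*>0$. Thus (2.6) gives $e_k^2\le\alpha(r_k,w^*)$, and (2.5) gives $w^*\le w_k+R_{A^*}r_k$. Using $u^*\le b$ and (2.7), we obtain

$$\alpha\|r_k\|^2\le e_k^2\le\alpha\big(\|r_k\|^2+(r_k,R_{A^*}r_k)\big)\le\alpha e^D\|r_k\|^2,\qquad k\ge1.\tag{3.1}$$

THEOREM 3.2. *Let $\alpha\ge\alpha_\Omega$. For all data, every $A_0$ and every $n\ge1$,*

$$e_{n+1}\le\Big(2\sinh\frac{D}{2n}\Big)^ne_1.\tag{3.2}$$

*Proof* - Put $B_k=A_k$ for $1\le k\le n+1$, and $B_{n+2}=A^*$. For $1\le k\le n+1$ define
$$\delta_k=d(B_k)-d(B_{k+1}),\qquad a_k=(r_k,R_{B_{k+1}}r_k),\qquad g_k=\|r_k\|^2+a_k.$$
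The sets $B_k$ increase, so $\sum\delta_k\le D$. The function $r_k$ vanishes outside $B_{k+1}\setminus B_k$. By (2.7), $a_k\le(e^{\delta_k}-1)\|r_k\|^2$, which we use in the forms

$$g_k\le e^{\delta_k}\|r_k\|^2,\qquad a_k\le(1-e^{-\delta_k})g_k.\tag{3.3}$$

Let $k\le n$. Where $r_{k+1}>0$ we have $w_k\le0$, and therefore $r_{k+1}\le w_{k+1}-w_k=R_{B_{k+1}}r_k$ there. The Cauchy-Schwarz inequality for $R_{B_{k+1}}$ and the second part of (2.7) yield
$$\|r_{k+1}\|^4\le(r_{k+1},R_{B_{k+1}}r_k)^2\le(1-e^{-\delta_{k+1}})\|r_{k+1}\|^2a_k.$$
Together with (3.3) this gives
$$g_{k+1}\le(e^{\delta_{k+1}}-1)(1-e^{-\delta_k})\,g_k.$$
The functions $e^t-1$ and $1-e^{-t}$ are increasing and log-concave on $(0,\infty)$. Multiplying over $k=1,\dots,n$ and using Jensen's inequality, we find
$$g_{n+1}\le(e^{D/n}-1)^n(1-e^{-D/n})^ng_1=\Big(2\sinh\frac D{2n}\Big)^{2n}g_1.$$
Finally, $e_{n+1}^2\le\alpha g_{n+1}$ by (3.1), and $\alpha g_1=\alpha(r_1,w_2)=2(J_2-J_1)\le e_1^2$ by (2.6). ■

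The factor in (3.2) is asymptotic to $(D/n)^n$. It does not depend on the data, and strict complementarity has not been used. The proof also applies from any later iterate, since $A_0$ is arbitrary.

### 3.2. Optimality of the constant

THEOREM 3.3. *Let $\alpha\ge\alpha_\Omega$. Fix $u_d$, $b$ and a standard initialization, and let $W_n$ be the supremum of $e_{n+1}/e_1$ over all $z_d\in C_c^\infty(\Omega)$ with $e_1\ne0$. Then*
$$\lim_{n\to\infty}n\,W_n^{1/n}=D.$$

*Proof* - Theorem 3.2 gives the upper bound. For the lower bound we make the active set sweep through $\Omega$ in steps of equal size, measured by $d$. Let $A_0=\Omega$ and $0<\varepsilon<1/2$.

*The sweep.* Choose a compact connected union $F\subset\Omega$ of cubes of a grid, with $|\Omega\setminus F|$ so small that $D':=D-d(F)\ge(1-\varepsilon)D$. By (2.4) and equicontinuity there is $\eta>0$ such that

$$R_S(x,y)\ge(1-\varepsilon)R_S(y,y)\quad\text{for all }S\text{ and all }x,y\in F\text{ with }|x-y|\le\eta.\tag{3.4}$$

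Refine the grid, walk through all cubes of $F$ by steps between adjacent cubes, and divide each cube among its visits. This gives a partition $F_1,\dots,F_m$ of $F$ into sets of positive measure with $\operatorname{diam}(F_i\cup F_{i+1})\le\eta$.

Fill $F_1,F_2,\dots$ in turn by an increasing family of sets whose measure varies continuously. By Lemma 2.3, $d$ is continuous and strictly decreasing along this family. So it contains sets $\emptyset=S_1\subset\dots\subset S_{n+2}=F$ with
$$d(S_k)-d(S_{k+1})=D'/(n+1).$$
Put $T_k=S_{k+1}\setminus S_k$. For large $n$, each $T_k\cup T_{k+1}$ lies in two consecutive sets $F_i$.

Set $\rho=(1-2\varepsilon)D'/(n+1)$ and $f_k=\rho^{k-1}R_{S_{k+1}}\chi_{T_k}\ge0$. By (3.4) and Lemma 2.3,

$$f_k\ge(1-\varepsilon)\rho^{k-1}\frac{D'}{n+1}>\rho^k\quad\text{on }T_{k+1},\qquad 1\le k\le n.\tag{3.5}$$

*The data.* Define
$$v_1=\rho^{k-1}-\sum_{j<k}f_j\ \text{ on }T_k\quad(1\le k\le n+1),\qquad v_1=-L\ \text{ on }F^c.$$
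Put $v_k=v_1+\sum_{j<k}f_j$ and $q=v_1+Kv_1$. The function $K\chi_{F^c}$ is nonnegative and has a positive minimum on $F$. For large $L$ we therefore have $q<0$ in $\Omega$, and $v_k<0$ on $F^c$ for $k\le n+1$.

The sequence $v_k$ is nondecreasing. On $T_k$ we have $v_k=\rho^{k-1}$, and $v_{k-1}<0$ by (3.5) if $k\ge2$. Hence $v_k>0$ on $S_{k+1}$ and $v_k<0$ elsewhere.

Since $w_0=q$, we get $A_1=\emptyset$ and $w_1=v_1$. By induction, (2.5) gives $A_k=S_k$, $w_k=v_k$ and $r_k=\rho^{k-1}\chi_{T_k}$ for $k\le n+1$. From (3.1) and Lemma 2.3,

$$\frac{e_{n+1}^2}{e_1^2}\ge e^{-D}\frac{\|r_{n+1}\|^2}{\|r_1\|^2}\ge\frac{e^{-D}D'}{M|\Omega|(n+1)}\,\rho^{2n}.\tag{3.6}$$

*Smooth targets.* As $z_d$ runs through $C_c^\infty(\Omega)$, the corresponding $q$ runs through a dense subset of $L^2(\Omega)$. In our example $w_0,\dots,w_n$ are nonzero almost everywhere. If $q$ is approximated in $L^2$, it follows by induction from (2.3) and (2.5) that, for $k\le n+1$, the sets $A_k$ converge in measure and $w_k,r_k$ converge in $L^2$. So the right side of (3.6) bounds $W_n^2$ from below, and
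$$\liminf_{n\to\infty} nW_n^{1/n}\ge(1-2\varepsilon)(1-\varepsilon)D.$$

For $A_0=\emptyset$, use the example with $n+1$ in place of $n$. The run is the one above, shifted by one index, and (3.6) becomes a bound for $\|r_{n+2}\|/\|r_2\|$ of the same form. ■

## 4. Ascent properties of the algorithms

We now take $0<\alpha<\alpha_\Omega$ and a standard initialization. The aim is to show that a single negative value of the kernel $R_\emptyset$ destroys the outer behavior.

### 4.1. The continuous case

LEMMA 4.1. *There are disjoint closed balls $E_1,E_2,E_3\subset\Omega$, a bounded function $\bar q$ and $\gamma>0$ with the following property. Put*
$$A=E_1\cup E_2,\qquad B=E_1\cup E_3,\qquad E=E_1\cup E_2\cup E_3.$$
*For $q=\bar q$ and each set $S$ in Table 1, $w_S$ is bounded, satisfies $|w_S|\ge\gamma$, and has the signs shown. Moreover $J_\emptyset<J_A$ and $J_B<J_A<J_E$.*

| $S$ | $E^c$ | $E_1$ | $E_2$ | $E_3$ | $\Phi(S)$ |
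|---|---|---|---|---|---|
| $\Omega$ | − | − | − | − | $\emptyset$ |
| $\emptyset$ | − | + | + | − | $A$ |
| $A$ | − | + | − | + | $B$ |
| $B$ | − | + | − | − | $E_1$ |
| $E_1$ | − | + | − | − | $E_1$ |
| $E$ | − | + | − | + | $B$ |

Table 1

*Proof* - By Lemma 2.2 and (2.4) there are points $x_1\ne x_2$ of $\Omega$ with $R_\emptyset(x_1,x_2)<0<R_\emptyset(x_1,x_1)$. By Lemma 2.1, $|R_S-R_\emptyset|\le M^2|S|$ pointwise. Take $E_1,E_3$ near $x_1$ and $E_2$ near $x_2$, so small that $M|E|\le1/2$ and, for some $\theta>0$ and all $S\subset E$,
$$R_S\ge\theta\ \text{ on }E_3\times E_1,\qquad R_S\le-\theta\ \text{ on }E_2\times(E_1\cup E_3).$$
For $0<\varepsilon<1$ and $L\ge2$ we prescribe
$$w_A=\chi_{E_1}-\varepsilon\chi_{E_2}+\varepsilon^2\chi_{E_3}-L\chi_{E^c},\qquad\bar q=w_A+K\chi_{A^c}w_A.$$
By (2.5),
$$w_\emptyset=w_A-R_\emptyset(\chi_{E_1}-\varepsilon\chi_{E_2}),\qquad w_B=w_A+R_B(\varepsilon\chi_{E_2}+\varepsilon^2\chi_{E_3}),$$
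$$w_{E_1}=w_A+\varepsilon R_{E_1}\chi_{E_2},\qquad w_E=w_A+\varepsilon^2R_E\chi_{E_3}.$$
Each correction is at most $1/2$ in modulus, which settles the columns $E^c$ and $E_1$ for these sets. For small $\varepsilon$ the other two columns follow as well:

- For $w_\emptyset$, the term $-R_\emptyset\chi_{E_1}$ decides the sign on $E_2$ and $E_3$.
- The functions $w_B,w_{E_1},w_E$ are at most $-\varepsilon/2$ on $E_2$.
- On $E_3$, both $w_B$ and $w_{E_1}$ are at most $-\varepsilon\theta|E_2|+O(\varepsilon^2)$, while $w_E\ge\varepsilon^2/2$.

The row of $w_\Omega=\bar q$ holds for large $L$, since $K\chi_{E^c}$ is nonnegative and has a positive minimum on $E$.

The inequalities $J_\emptyset<J_A<J_E$ follow from strict convexity. By (2.6) and the table,
$$J_B-J_A=\frac\alpha2\Big(\int_{E_3}w_Aw_B\,dx-\int_{E_2}w_Aw_B\,dx\Big)<0.\qquad■$$

For $q=\bar q$, the Algorithm passes through $A$ and $B$ to the optimal set $E_1$. The Modified Algorithm rejects $B$, moves from $A$ to $E$, rejects $B$ again, and stops prematurely.

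This behavior is stable. Let $\tilde K$ be self-adjoint and positive semidefinite on $L^2(\Omega)$, let $\tilde q\in L^2(\Omega)$, and put
$$\sigma=\|\tilde q-\bar q\|+\|\tilde K-K\|_{L^2\to L^\infty},\qquad Z=\{|\tilde q-\bar q|>\gamma/2\}.$$
Then $|Z|\le4\sigma^2/\gamma^2$. We say that $S'$ is *of type* $S$ if the two sets agree outside $Z$.

LEMMA 4.2. *Apply both algorithms to (2.1) with $(\tilde K,\tilde q)$ in place of $(K,q)$. If $\sigma$ is small enough, the following holds.*

1. *The cost of the Algorithm decreases strictly at some step $n\to n+1$ with $n\ge1$, and its sets are eventually of type $E_1$.*
2. *The Modified Algorithm never stops regularly, and it reaches a set of type $E$. From then on it either stops prematurely, or replaces $A_n$ by the strictly larger set $A_n\cup\Phi(A_n)$, again of type $E$.*

*Proof* - Let $S$ be in Table 1 and let $S'$ be of type $S$. Then
$$(I+\tilde K\chi_{S'^c})(\tilde w_{S'}-w_S)=\tilde q-\bar q+(K\chi_{S^c}-\tilde K\chi_{S'^c})w_S.$$
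The last term is $O(\sigma)$ in $L^\infty$, because $w_S$ is bounded and $\|\chi_Z\|=O(\sigma)$. By (2.3) for $\tilde K$,
$$\|\tilde w_{S'}-w_S-(\tilde q-\bar q)\|_{L^\infty}\le C\sigma,$$
with $C$ independent of $S'$. For small $\sigma$, the functions $\tilde w_{S'}$ and $w_S$ thus have the same sign outside $Z$. So the update of $S'$ is of type $\Phi(S)$.

By (2.6), the strict cost inequalities of Lemma 4.1 persist between sets of the corresponding types. For small $\sigma$ no set has two different types from the table. Statement 1 follows.

For statement 2, the Modified Algorithm reaches type $A$, either at once or from type $\emptyset$ by an accepted step. At a set of type $A$ or $E$, Step 2 proposes a set of type $B$. This set is not fixed by the update, and it has lower cost. Step 5 then stops or proposes $A_n\cup\Phi(A_n)$, which is of type $E$, is not fixed by the update, and is accepted. At type $A$ there is no stop, since $u_n>b$ on $E_3\setminus Z$. ■

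THEOREM 4.1. *Let $0<\alpha<\alpha_\Omega$. Fix $u_d$, $b$ and a standard initialization. There is a nonempty open set of targets $z_d\in L^2(\Omega)$ for which*

1. *the Algorithm converges to $u^*$, but $J_{n+1}<J_n$ for some $n\ge1$;*
2. *the Modified Algorithm stops at, or converges to, a feasible control which is not optimal.*

*Proof* - The map $z_d\mapsto q$ is continuous and has dense range. So Lemma 4.2 applies, with $\tilde K=K$, on a nonempty open set of targets. We may assume $M|Z|<1$.

For the Algorithm put $s_n=(\chi_{A_{n+1}}-\chi_{A_n})w_n\ge0$. Eventually $s_n$ vanishes outside $Z$. Where $s_{n+1}\ne0$, exactly one of $w_n,w_{n+1}$ is positive. Hence
$$s_{n+1}\le|w_{n+1}-w_n|\le M\|s_n\|_{L^1}.$$
It follows that $s_n\to0$ geometrically and that $w_n$ converges. Since
$$w_n+K\min(w_n,0)=q-Ks_n,\qquad u_n=b+\min(w_n,0)+s_n,$$
the limit is $w^*$, and $u_n\to u^*$.

If the Modified Algorithm does not stop prematurely, its sets increase to a set $A_\infty$ of type $E$. By (2.5), $w_n\to w_{A_\infty}$ and $u_n\to u_{A_\infty}$ in $L^2$. For large $n$ we have $\Phi(A_n)\subset A_\infty$, so $u_{A_\infty}$ is feasible. It is not optimal, because $w_{A_\infty}<0$ on $E_2\setminus Z\subset A_\infty$. ■

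We can now answer the first question of the introduction.

THEOREM 4.2. *For $\alpha>0$ and either standard initialization, the following are equivalent.*

1. *$\alpha\ge\alpha_\Omega$.*
2. *For all data, the costs $J_n$, $n\ge1$, of the Algorithm are nondecreasing.*
3. *For all data, every feasible iterate $u_n$, $n\ge1$, of the Algorithm is optimal.*
4. *For all data, the Modified Algorithm does not stop prematurely.*
5. *For all data, the Modified Algorithm stops at $u^*$ or converges to it.*

*Proof* - By Theorems 3.1 and 3.2, statement 1 implies the others. Let $\alpha<\alpha_\Omega$. Theorem 4.1 refutes 2 and 5. Every $q\in L^2(\Omega)$ is obtained by a suitable choice of $u_d$, and $q=\bar q$ refutes 4.

To refute 3, prescribe $w_A=-\varepsilon^2$ on $E_3$ in Lemma 4.1 and leave the rest unchanged. The first two rows of Table 1 remain valid, so the Algorithm reaches $A$. Now $u_A$ is feasible, but $w_A<0$ on $E_2\subset A$. ■

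### 4.2. The discrete case

Consider the discretization used in the experiments of [BIK]: the five-point Laplacian $\Delta_h$ on the unit square, with data sampled at the nodes.

COROLLARY 4.1. *Let $\Omega=(0,1)^2$, $u_d=b=0$ and $0<\alpha<\alpha_\Omega$, and fix a standard initialization. There is $z_d\in C_c^\infty(\Omega)$ such that, on every sufficiently fine uniform grid, the discretized Modified Algorithm stops prematurely.*

*Proof* - Extend each grid function by its value at the nearest node, with value zero at boundary nodes. The discrete problem then has the form (2.1), with $K_h=\alpha^{-1}\Delta_h^{-2}$ and $q_h=-\alpha^{-1}\Delta_h^{-1}z_d$.

The eigenvectors of $-\Delta_h$ are the sampled functions $2\sin(j\pi x_1)\sin(l\pi x_2)$. Their eigenvalues are at least $4(j^2+l^2)$ and tend to $\pi^2(j^2+l^2)$. By dominated convergence, the kernel of $K_h$ tends uniformly to that of $K$. Also $q_h\to q$ in $L^2$ for smooth $z_d$.

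Choose $z_d\in C_c^\infty(\Omega)$ with $q$ close to $\bar q$. Lemma 4.2 then applies for all small $h$. A strictly increasing sequence of sets of nodes is finite, so a premature stop occurs. ■

## 5. The threshold and examples

Let $G$ be the Green function of $-\Delta$, and put
$$\tau_\Omega=\sup_{x\ne y}\frac1{G(x,y)}\int_\Omega G(x,z)G(z,y)\,dz.$$
Up to normalization, this is the largest mean lifetime of conditioned Brownian motion. It is finite for bounded Lipschitz domains [CZ, Chapters 5 and 6]. Its connection with $\alpha_\Omega$ is discussed in [KaS], and a Neumann series gives $\alpha_\Omega\le\tau_\Omega^2$. We need a better constant to cover the first example of [BIK].

THEOREM 5.1. *For every $\Omega$ as in Section 1,*
$$\|\Delta^{-1}\|^2/200\le\alpha_\Omega\le\tau_\Omega^2/4.$$

*Proof* - *Upper bound.* Let $\Lambda=-\frac12\tau_\Omega\Delta$. The operator $Q=2\Lambda^{-1}-\Lambda^{-2}$ is positivity preserving and nonzero. Testing it with the positive first eigenfunction shows that the first eigenvalue of $\Lambda$ exceeds $1/2$. By the spectral theorem,
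$$(\Lambda^2+I)^{-1}=\frac{Q}{10}\int_0^\infty\big(e^{t/2}+\psi(t)\big)e^{-t\Lambda}\,dt,\qquad\psi(t)=4\cos t+2\sin t.$$
The heat semigroup is positivity preserving, so it suffices that $e^{t/2}+\psi(t)\ge0$. On $[0,2]$ we have $\psi\ge0$. On $[2,3]$ the function $\psi$ decreases, with $\psi(2.65)>-2.6>-e$ and $\psi(3)>-3.7>-e^{1.325}$. For $t\ge3$ we have $e^{t/2}>\sqrt{20}\ge|\psi(t)|$.

*Lower bound.* Rescale $\Omega$ so that the first eigenvalue of $-\Delta$ is $1$, with normalized eigenfunction $\varphi>0$. Suppose $(\Delta^2+s)^{-1}$ has a kernel $k\ge0$, and put $S=1+s$. Let $\nu_\xi$ be the spectral measure of $-\Delta$ for the function $e^{i\xi x_1}\varphi$. It is a probability measure on $[1,\infty)$, and direct calculation gives
$$\int(t-1)\,d\nu_\xi=\xi^2,\qquad\int(t-1)^2d\nu_\xi=\xi^4+4\xi^2\|\partial_1\varphi\|^2\le\xi^4+4\xi^2.$$
Consider
$$\Psi(\xi)=\int\frac{t^2-1}{t^2+s}\,d\nu_\xi=S\iint k(x,y)\varphi(x)\varphi(y)\big(1-\cos\xi(x_1-y_1)\big)\,dx\,dy.$$
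The first expression gives $\Psi(\xi)\le(\xi^4+6\xi^2)/S$. Since $k\ge0$, the second gives $\Psi(\xi)\le n^2\Psi(\xi/n)$ for all positive integers $n$. Letting $n\to\infty$, we obtain $\Psi(\xi)\le6\xi^2/S$. By the Cauchy-Schwarz inequality,
$$\xi^4\le\Psi(\xi)\int\frac{t-1}{t+1}(t^2+s)\,d\nu_\xi\le\frac{6\xi^2}{S}(\xi^4+4\xi^2+S).$$
The choice $\xi^2=\sqrt S$ gives $S\le12\sqrt S+24$, and hence $s<200$. ■

THEOREM 5.2. *If $\Omega$ is planar and simply connected, then $\alpha_\Omega\le|\Omega|^2/(16\pi^2)$. If $\Omega$ is a rectangle, then also $\alpha_\Omega>|\Omega|^2/(16\pi^4)$.*

*Proof* - For the first statement we show $\tau_\Omega\le|\Omega|/(2\pi)$. With one pole on the boundary this inequality is due to Griffin, McConnell and Verchota [GMV]. We give a proof for two interior poles.

Let $f(\zeta)=x+\sum_{j\ge1}c_j\zeta^j$ map the unit disc conformally onto $\Omega$, with $f(e^{-t})=y$, $t>0$. Then $|\Omega|=\pi\sum j|c_j|^2$ and $G(x,y)=t/(2\pi)$. The function $U(\zeta)=\int_\Omega G(x,z)G(z,f(\zeta))\,dz$ vanishes on the circle and satisfies $2\pi\Delta U=|f'|^2\log|\zeta|$.

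With $\zeta=re^{i\theta}$, the solution of $\Delta V=jl\,\zeta^{j-1}\bar\zeta^{\,l-1}\log r$ that vanishes on the circle is
$$V=\frac14\Big[\zeta^j\bar\zeta^{\,l}\log r-\frac{j+l}{2jl}\big(\zeta^j\bar\zeta^{\,l}-r^{|j-l|}e^{i(j-l)\theta}\big)\Big].$$
For polynomial $f$ this gives $U(e^{-t})/G(x,y)=\frac14\sum c_j\bar c_l\,\kappa(jt,lt)$, where $\kappa$ is symmetric and
$$\kappa(a,a')=e^{-a'}\Big[\Big(\frac1a+\frac1{a'}\Big)\sinh a-e^{-a}\Big]\ge0\qquad(a\le a').$$
We have $a'\kappa(a,a')=e^{-a'}(a'\beta+\sinh a)$, where $\beta=a^{-1}\sinh a-e^{-a}$ lies in $[0,\sinh a]$. This expression decreases in $a'$. At $a'=a$ it equals $1-(1+a)e^{-2a}$, which is at most $a$ because $\tanh a\le a$. Thus $\kappa(a,a')\le a/a'$.

Using $2|c_j||c_l|\le\frac jl|c_j|^2+\frac lj|c_l|^2$, we get
$$\frac{U(e^{-t})}{G(x,y)}\le\frac14\sum_jj|c_j|^2\Big(\sum_{l\le j}\frac1j+\sum_{l>j}\frac j{l^2}\Big)\le\frac12\sum_jj|c_j|^2.$$
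The calculation did not use injectivity of $f$. Applying it to Taylor polynomials and using Fatou's lemma gives the bound for general $f$. Theorem 5.1 now yields the first statement.

Next let $\Omega=(0,a)\times(0,\ell)$ with $r=a/\ell\ge1$, and suppose $\alpha_\Omega\le|\Omega|^2/(16\pi^4)$. For $\mu=m\pi^2/|\Omega|$ with $0<m\le4$, the operator
$$\operatorname{Im}(-\Delta-i\mu)^{-1}=\mu(\Delta^2+\mu^2)^{-1}$$
is then positivity preserving. Apply it to functions $g(x_1)\sin(\pi x_2/\ell)$ with $g\ge0$. With $k^2=\pi^2/\ell^2-i\mu$, this gives
$$\operatorname{Im}\frac{\sinh(ks)\sinh(k(a-t))}{k\sinh(ka)}\ge0,\qquad0<s<t<a.$$
Divide by $s(a-t)$ and let $s\to0$, $t\to a$. We find $\operatorname{Im}(z^{-1}\sinh z)\ge0$ for $z=a\bar k=\pi\sqrt{r^2+imr}$. The continuous argument of $z^{-1}\sinh z$ is
$$\Theta(m)=\operatorname{Im}z-\arg z+\arg(1-e^{-2z}).$$
It vanishes at $m=0$, so it must stay in $[0,\pi]$ for $m\le4$. But at $m=4$,
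$$\operatorname{Im}z=\pi\Big(\frac8{1+\sqrt{1+16/r^2}}\Big)^{1/2}>3.92,\qquad\arg z\le\tfrac12\arctan4<0.67,\qquad|e^{-2z}|\le e^{-2\pi}.$$
Hence $\Theta(4)>\pi$, a contradiction. ■

### 5.1. Example 1: the unit square

Theorem 5.2 gives
$$6.4\cdot10^{-4}<\alpha_\Omega<6.4\cdot10^{-3}.$$
The weight $\alpha=10^{-2}$ of Example 1.a in [BIK] lies above the threshold. For this weight
$$D\le\operatorname{tr}K=100\,\pi^{-4}\sum_{j,l\ge1}(j^2+l^2)^{-2}<0.44.$$
By (3.2), the continuous Algorithm satisfies $e_7\le1.6\cdot10^{-7}e_1$ and $e_{11}\le3\cdot10^{-14}e_1$, for all data and every initial set.

The weight $\alpha=10^{-6}$ of their Examples 1.b and 3.a lies below the threshold. The ascent seen in those computations is therefore a property of the chosen data. By Corollary 4.1, another smooth target makes the Modified Algorithm stop in Step 5b on all fine grids.

### 5.2. Example 2: a long rectangle

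For $\Omega=(0,6)\times(0,1)$ and $\alpha=\frac94\pi^{-4}$ we have
$$2\|\Delta^{-1}\|^2<\alpha<\alpha_\Omega.$$
Condition (3.13) of [BIK], under which the augmented Lagrangian decreases along the Algorithm, holds for a suitable $c$. Theorem 4.1 nevertheless applies, and the Modified Algorithm misses the solution for an open set of targets. More generally, $\alpha_\Omega>\frac{r^2}{16}\|\Delta^{-1}\|^2$ on a rectangle of aspect ratio $r$. Thus no condition $\alpha\ge C\|\Delta^{-1}\|^2$ with a universal constant $C$ guarantees outer behavior.

REMARK 5.1. *The number $\alpha_\Omega$ is a threshold for outer behavior. We do not claim that the unmodified Algorithm diverges below it, and we have not determined its worst-case rate there.*

## REFERENCES

[ABH] **N. F. Armijo - Y. Bello-Cruz - G. Haeser**, *A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem*, arXiv:2401.04657.

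[BIK] **M. Bergounioux - K. Ito - K. Kunisch**, *Primal-dual strategy for constrained optimal control problems*, SIAM J. Control Optim., 37 (1999), 1176-1194.

[CZ] **K. L. Chung - Z. Zhao**, *From Brownian Motion to Schrödinger's Equation*, Springer, 1995.

[GMV] **P. S. Griffin - T. R. McConnell - G. Verchota**, *Conditioned Brownian motion in simply connected planar domains*, Ann. Inst. H. Poincaré Probab. Statist., 29 (1993), 229-249.

[HIK] **M. Hintermüller - K. Ito - K. Kunisch**, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), 865-888.

[IK] **K. Ito - K. Kunisch**, *Convergence of the primal-dual active set strategy for diagonally dominant systems*, SIAM J. Control Optim., 46 (2007), 14-34.

[Ka] **I. E. Kaporin**, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numer. Linear Algebra Appl., 1 (1994), 179-210.

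[KaS] **B. Kawohl - G. Sweers**, *On 'anti'-eigenvalues for elliptic systems and a question of McKenna and Walter*, Indiana Univ. Math. J., 51 (2002), 1023-1040.

[KuR] **K. Kunisch - A. Rösch**, *Primal-dual active set strategy for a general class of constrained optimal control problems*, SIAM J. Optim., 13 (2002), 321-334.

[PH] **I. P. A. Papadopoulos - M. Hintermüller**, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.

[RN] **A. Rodomanov - Yu. Nesterov**, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188 (2021), 744-769.

[U] **M. Ulbrich**, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2002), 805-841.

[W] **D. Wachsmuth**, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612.
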